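# Sequential Choice Bandits with Feedback: The Exact Trade-off between Regret and Waiting Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform personalizes its actions for $N$ users with hidden thresholds and a patience budget. It may keep some users waiting while it learns from the others. We determine, up to logarithmic factors, the minimax regret when no user waits more than $W$ rounds. Under hard feedback, for every discount factor $\gamma\in(0,1)$, every fixed patience budget $B\ge1$ and every $W\ge2$, it is

$$\tilde\Theta\Big(\sup\big\{\gamma^{W}N^{2/3},\ \gamma^{W/5}N^{3/5},\ \gamma^{3W/22}N^{13/22},\ \gamma^{W/16}N^{9/16},\ \dots\big\}\Big),$$

where the infinite list follows an explicit recursion. Two rounds of waiting give regret $\tilde O(N^{2/3})$, and no bounded waiting time gives a smaller exponent. Regret $\tilde O(\sqrt N)$ is achievable, and the waiting time it requires is $(\frac12+o(1))\log_{1/\gamma}N\cdot\log_2\log N$. Users with no patience need to wait only $O(\log\log N)$ rounds for the same regret.

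## 1. Introduction

A service that launches a notification product has to find out how many messages each customer will accept. Customers forgive a few excesses and then leave. The best way to approach a customer depends on how tolerance is distributed in the population, and this is unknown at launch. The usual remedy is a staged rollout, in which a small group is served first and larger groups follow as data accumulate. A slow rollout keeps most customers waiting, while a fast one serves them with a poorly tuned policy.

Rangi, Franceschetti and Tran-Thanh (2021) introduced sequential choice bandits with feedback to model this kind of personalization. They judged algorithms by two criteria, regret and waiting time, and aimed at optimal regret with a waiting time that does not grow with the population. We show that these goals conflict, and we determine the whole trade-off between them.

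### 1.1 Sequential choice bandits with waiting users

There are $N$ users, whose thresholds $\theta_n$ are drawn independently from an unknown distribution $F$ on $[0,1]$. An action $y\in[0,1]$ *succeeds* on user $n$ if $y\le\theta_n$. It then earns $r(y)$, where $r$ is known and non-decreasing. Otherwise the action is a *crossing* and earns nothing. A user tolerates $B$ crossings and abandons the platform at the next one.

All users are present at time $0$. The platform chooses a *waiting time* $s_n\in\{0,1,\dots\}$ for each user, who then receives her $k$-th action $y_n(k)$ in round $s_n+k$. Any number of users can be served in the same round.

### 1.2 Feedback model

We study hard feedback: the outcome $\mathbf 1(y_n(k)\le\theta_n)$ of every action is observed at the end of its round. The choice of which users to start, and of every action, may be randomized and may depend on all feedback from earlier rounds.

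### 1.3 Objective function

The value of a single-user policy $\pi$ is

$$V_F(\pi)=(1-\gamma)\,\mathbf E\sum_{k}\gamma^{k-1}r(y(k))\,\mathbf 1(y(k)\le\theta),$$

where the sum ends at abandonment. Let $V^*(F)=\sup_\pi V_F(\pi)$. The *loss* of $\pi$ is $V^*(F)-V_F(\pi)$. The platform minimizes the regret

$$NV^*(F)-(1-\gamma)\,\mathbf E\sum_{n}\sum_k\gamma^{k-1}r(y_n(k))\,\mathbf 1(y_n(k)\le\theta_n)\qquad\text{subject to }\ \max_n s_n\le W. \tag{1}$$

As in Rangi et al., each user's rewards are discounted from her own first interaction.

### 1.4 Key novel aspects of the problem

First, an experiment placed late in a user's interaction is cheap, because it is discounted, but its result arrives late. The platform therefore chooses the price of information together with its delay.

Second, a cheap experiment must be run on a user who started long ago, when the platform knew little. Only a few such users are affordable.

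Third, the best first action can depend on parts of $F$ that a good policy reaches only after many rounds.

### 1.5 Contributions

We give an algorithm (Theorem 2) and a lower bound (Theorem 3) that match up to logarithmic factors for all $W\ge2$. With $W=\omega\log_{1/\gamma}N$, the optimal regret exponent is a convex, piecewise linear function of $\omega$ with infinitely many pieces. It starts at $2/3$ and tends to $1/2$ without reaching it. Corollary 4 gives the waiting time needed for regret $\tilde O(\sqrt N)$, including its leading constant.

The algorithm uses a structural fact of separate interest: an optimal search never needs to lose a user whom it has satisfied once (Theorem 1).

Throughout, $\gamma$ and $B$ are fixed, $N$ is large, and $\lg$ denotes $\log_{1/\gamma}$. We write $F[a,b)=F(b)-F(a)$. Constants $c,C>0$ depend only on $\gamma$, $B$ and the density bound $L_h$ of Section 4. A tilde also hides powers of $\log N$. No hidden factor depends on $W$.

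## 2. Related Work

The closest work is Rangi et al. (2021). Their algorithms have $\tilde O(N^{2/3})$ regret against a $\delta$-policy, which stops searching once the threshold is located to within $\delta$. Their waiting time is $O(B)$, and their analysis needs $B=\Omega(\log N)$. Their Theorem 5 states an $\Omega(N^{2/3})$ lower bound for all algorithms. Its proof invokes a bandit bound that allows one query per user, and Theorem 2 below shows that the statement fails when waiting is unrestricted. Theorem 3 shows that the exponent $2/3$ is nevertheless correct for bounded waiting.

Schmit and Johari (2018) introduced the threshold model and proved that a constant action is optimal when $B=0$. They also showed that, with patient users, an optimal policy stops searching short intervals. This incomplete learning goes back to Aghion, Bolton, Harris and Jullien (1991), and our lower bound uses it.

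With one action per user, the problem is posted pricing, whose minimax regret is $\tilde\Theta(N^{2/3})$ (Kleinberg and Leighton, 2003). Dai, Lin and Slivkins (2026) and Zuo (2026) recently showed that two comparisons per buyer reduce it to $\tilde O(\sqrt N)$. Our routine Link adapts the dyadic, variance-sensitive interval estimator of Dai et al. In those works both comparisons are immediate and the benchmark offers each buyer one price. Here the benchmark is an adaptive search, and the cost of a second comparison depends on when it is made.

In batched bandits, $\Theta(\log\log N)$ batches are needed for square-root regret (Perchet, Rigollet, Chassang and Snowberg, 2016; Gao, Han, Ren and Zhou, 2019). Zhang, Jiang, Zhou and Ji (2022) treat episodic reinforcement learning. From this literature we borrow successive elimination and the idea of bounding each batch size in terms of the previous one. Our batches overlap in time, and their durations determine their costs. This also differs from learning with delays imposed by the environment (Joulani, György and Szepesvári, 2013). The tent perturbations in our lower bound are standard for continuum-armed bandits (Kleinberg, 2004).

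## 3. Optimal Personalized Strategy

The state of a user is $(\ell,u,b)$, where $[\ell,u)$ is the uncertainty interval of her threshold and $b$ is her residual patience. The initial state is $(0,1,B)$. Let $\mathcal G=\{1/N,\dots,(N-1)/N\}$.

**Definition 3.1.** A *search tree* is a deterministic policy that, in each state, either stops and plays $\ell$ forever, or plays a *query* $y\in\mathcal G\cap(\ell,u)$. The *depth* of a query is its position in the user's sequence of actions. We write $(y,k)\in\pi$ if $\pi$ has the query $y$ at depth $k$. A tree is *loyal* if it never queries in a state with $b=0$ and $\ell>0$.

A user lost by a loyal tree has failed every query on her path, so her threshold lies below all queries of the tree. Hence **if $a$ is any query of a loyal tree, no user with $\theta\ge a$ is ever lost.**

**Theorem 1.** *Some loyal tree has the largest value among all search trees. Every search tree $\pi$ has at most $k^B$ queries of depth $k$, and*

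$$V_F(\pi)=c_\pi+\sum_{(y,k)\in\pi}c_{\pi,y}F(y),\qquad |c_{\pi,y}|\le\gamma^{k-1}\max r, \tag{2}$$

*with coefficients that do not depend on $F$.*

*Proof.* See Appendix A.1. ∎

## 4. The Regret under a Waiting Constraint

We use the two assumptions of Rangi et al., with fixed constants $0<L_c\le1/2$ and $L_h\ge2$.

*Assumption 1:* The function $r:[0,1]\to[0,1]$ is non-decreasing and $1$-Lipschitz.

*Assumption 2:* The distribution $F$ has a density with values in $[L_c,L_h]$.

**Definition 4.1.** $R^*(N,W)$ is the value $\sup_r\inf_{\mathcal A}\sup_F$ of the regret (1), where $\mathcal A$ ranges over algorithms with waiting time at most $W$.

Let $\mathcal P$ be the set of pairs generated from $(\frac13,\frac23)$ and $(1,3)$ by repeating the map $(p,q)\mapsto(p+1,2q+3)$. Define

$$\Psi(N,W)=\sup_{(p,q)\in\mathcal P}\big(\gamma^WN^{q}\big)^{1/(2q-p)}. \tag{3}$$

The pairs $(\frac13,\frac23),(1,3),(\frac43,\frac{13}3),(2,9)$ give the four terms in the abstract. Every pair has $q\ge2p$ and $2q-p\ge1$. Along each sequence, $q\to\infty$ and $p/q\to0$. Hence $\sqrt N\le\Psi\le N^{2/3}$.

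Both proofs use an inverse form of (3). For a regret budget $R=\gamma^{-L}$ and a real $z<L$, let

$$T(z)=\max\Big\{0,\ \sup_{(p,q)\in\mathcal P}\big(pL-q(L-z)\big)\Big\}.$$

This will be the time needed to reach loss $\gamma^z$ per user within the budget $R$. The function $T$ is finite, convex and non-decreasing, and it vanishes for $z\le L/2$. The definition of $\mathcal P$ gives

$$T(z)=\max\Big\{0,\ \ \frac{2z-L}{3},\ \ T(2z-L)+3z-2L\Big\}. \tag{4}$$

## 5. Pipelined Personalized Elimination

Our algorithm, Pipelined Personalized Elimination (PPE), divides the users into an exploration set and an exploitation set. Exploration users start at staggered times. Apart from the first group, each follows a tree that is plausibly optimal at her start, modified by one test.

*Tests on a single user*

Let $\pi$ be a loyal tree with a query $a$ of depth at most $k$, and let $a'>a$.

- **Plain test.** Follow $\pi$.
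- **Forced test of duration $H\ge2$.** Follow $\pi$ for $H-2$ actions. Then play $a$, then $a'$, and then $0$ forever.
- **Gentle test of duration $H\ge k+B+1$.** Follow $\pi$. After $H-B-1$ actions it is known whether $\theta\ge a$. If so, replace the next prescribed action that is at most $a'$ by $a'$. If $a'$ succeeds, continue $\pi$ as though the prescribed action had succeeded. Otherwise play $0$ forever.

The plain test reveals $\mathbf 1(\theta<a)$. The other two also reveal $\mathbf 1(a\le\theta<a')$ (Lemma 2).

Let $\lambda=\log N$. For $X\subseteq\mathcal G$ and $w,\eta\in(0,1]$, the routine **Link**$(X,w,\eta)$ estimates the differences of $F$ between nearby points of $X$.

1. Cover $[0,1)$ by consecutive *blocks* of length $w$. Halve them repeatedly until the pieces have length at most $\eta$.
2. For each piece $J$ that meets $X$, let $x_J=\min(X\cap J)$.
3. For each piece $J$ with $|J|>\eta$, and each half $J'$ of $J$ that meets $X$, estimate $F[x_J,x_{J'})$ by testing $\lceil\lambda|J|\eta^{-2}\rceil$ new users. Skip empty intervals. All these tests run in parallel.
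4. For $x\in X$ in a block $J$, estimate $F(x)-F(x_J)$ by summing these estimates along the pieces that contain $x$.

*Personalized policy for the exploration set*

Let $L$ be the least even integer with $L\ge\lg\Psi(N,W)+2$. Set

$$R=\gamma^{-L},\qquad I=\max\{L/2,\lfloor\lg N-L\rfloor\},\qquad\tau_i=2+\lceil T(i)\rceil .$$

Note that $I<L$. The algorithm has levels $i=L/2,\dots,I$, and level $i$ is completed at the end of round $\tau_i$. It outputs a set $Z_i$ of (query, depth) pairs and, for each pair, a loyal *witness* tree containing it.

Let $X_{i,k}$ be the set of queries that appear in $Z_i$ with depth at most $k$. To *launch* a test from level $j$ means to start new users with waiting time $\tau_j$, taking for $\pi$ the level-$j$ witness of $a$ at its least depth. For $j<L/2$, level $j$ means level $L/2$.

Level $L/2$ runs Link$(\mathcal G,1,\gamma^{L/2})$ in rounds 1 and 2. It tests $[a,a')$ simply by playing $a$ and then $a'$, and it estimates $F(1/N)$ by $0$.

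For each level $i>L/2$ and depth $k\ge1$, set

$$\kappa=k+B+1,\qquad\eta=\gamma^{\,i-\kappa},\qquad j=2(i-\kappa)-L,\qquad h=T(i)-T(j). \tag{5}$$

The values of $F$ on $X_{i-1,k}$ are estimated in one of three ways.

- **(a)** If $j\le0$, reuse the estimates of level $L/2$.
- **(b)** If $0<j\le h$, launch Link$(X_{j,k},1,\eta)$ from level $j$ with forced tests of duration $j$. (Since $j$ is even, $j\ge2$.) Use $\lceil\lambda\eta^{-2}\rceil$ further such tests to estimate $F(\min X_{j,k})$.
- **(c)** If $h<j$, put $w=\gamma^{j-h}$ and $j'=\lfloor2j-h\rfloor$. Launch Link$(X_{j,k},w,\eta)$ from level $j$ with gentle tests of duration $\lfloor h\rfloor$. In each block that meets $X_{j',k}$, choose one point of $X_{j',k}$ as an anchor. Estimate $F$ there by $\lceil\lambda\eta^{-2}\rceil$ plain tests launched from level $j'$.

Each level ends with an elimination step. Its *candidates* are the loyal trees whose pairs all lie in $Z_{i-1}$. At the first level, all loyal trees are candidates. Let $\hat F(y)\in[0,1]$ be the clipped estimate for the least depth at which $y$ appears in $Z_{i-1}$, and evaluate each candidate by substituting $\hat F$ in (2).

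Let $e_i=C\lambda^{B+2}\gamma^i$ for a large constant $C$. A pair is kept in $Z_i$ if it occurs in a candidate whose estimated value is within $2e_i$ of the best. One such candidate becomes its witness.

*Personalized policy for the exploitation set*

All remaining users start with waiting time $\tau_I$ and follow the candidate with the best estimated value at level $I$. If the users run out earlier, the remaining tests are cancelled.

**Theorem 2.** *Under Assumptions 1 and 2, for every $W\ge2$, PPE has waiting time at most $W$ and regret $\tilde O(\Psi(N,W))$.*

*Proof.* See Appendix A.2. ∎

The next theorem shows that this cannot be improved.

**Theorem 3.** *Let $B\ge1$ and $r(y)=\frac12e^{(1-\gamma)\min\{y,1/10\}}$. Every algorithm with waiting time at most $W$ has regret $\tilde\Omega(\Psi(N,W))$ for some $F$ with density in $[1/2,2]$. The weaker bound $\tilde\Omega(\gamma^WN^{2/3})$ holds with hidden factors independent of $B$.*

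*Proof.* See Appendix A.3. ∎

**Corollary 4.** *For fixed $B\ge1$ and all $W\ge2$, we have $R^*(N,W)=\tilde\Theta(\Psi(N,W))$. In particular:*

1. *If $2\le W=O(\log\log N)$, then $R^*(N,W)=\tilde\Theta(N^{2/3})$.*
2. *Regret $\tilde O(\sqrt N)$ is achievable with $W=(\frac12+o(1))\lg N\cdot\log_2\log N$, and it requires $W\ge(\frac12-o(1))\lg N\cdot\log_2\log N$.*

*For $B=0$, regret $\tilde O(\sqrt N)$ is achievable with $W=O(\log\log N)$.*

*Proof.* See Appendix A.4. ∎

### 5.1 Merits of the algorithm

PPE competes with the optimal policy, so Theorem 2 also bounds the $\delta$-regret of Rangi et al. for every $\delta$. On the instances used for Theorem 3, the $\delta$-policy is optimal whenever $\delta<9/10$. The characterization therefore holds for that $\delta$-regret too.

Each user's policy is fixed at her start, whereas the lower bound allows the platform to revise it in every round. PPE runs in time polynomial in $N$, since the best candidate containing a given pair can be found by dynamic programming over states and depths.

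### 5.2 Key technical contributions

The upper bound takes two kinds of information from different groups of users. Old users measure short intervals, through tests that are both heavily discounted and unlikely to cause a crossing. Recent users supply the anchors by following good policies unchanged. Loyalty keeps the relevant old users on the platform. Convexity of $T$ shows that one schedule serves all depths at once.

The lower bound needs one distribution on which every obstacle is present at every accuracy. We construct it by choosing the value function first and solving the Bellman equation for $F$. Under this distribution, a continuum of slow climbs are tied for optimality, up to a negligible error. Perturbing a high step of a climb gives the second term of (4). Perturbing the first step gives the third term.

### 5.3 Numerical values

For $W=\omega\lg N$, the regret exponent is $\sup_{\mathcal P}(q-\omega)/(2q-p)$. It is linear between the following points.

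| $\omega$ | $0$ | $1/12$ | $1/7$ | $5/13$ | $7/15$ | $7/9$ | $\cdots$ |
|---|---|---|---|---|---|---|---|
| exponent | $2/3$ | $7/12$ | $4/7$ | $7/13$ | $8/15$ | $14/27$ | $\to1/2$ |

## 6. Conclusion

We determined the minimax regret of sequential choice bandits with hard feedback for every waiting time $W\ge2$. Bounded waiting forces the exponent $2/3$, and square-root regret requires a wait of order $\log N\log\log N$.

Two cases remain open. We do not treat soft feedback, where crossings can go unnoticed and the proof of loyalty fails. Also, the matching bounds are for fixed $B$. If $B$ grows with $N$, the bound $\tilde\Omega(\gamma^WN^{2/3})$ persists, but each early user can reveal more, and the later pieces of the trade-off may change.

## Appendix A. Theorems and Proofs

### A.1 Proof of Theorem 1

Take an optimal tree with the fewest queries. Suppose that it queries in a state $(\ell,u,0)$ with $\ell>0$.

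From this state on, any crossing loses the user. Up to the discount at that state, the subtree therefore contributes a convex combination of the numbers $r(y)F[y,u)$ over its queries $y$. By optimality and minimality, it consists of a single query $z$, and

$$r(z)F[z,u)\ge r(\ell)F[\ell,u).$$

Since $\ell>0$, some ancestor with interval $[\ell',u')$, $u'\ge u$, has the query $\ell$. Apart from $z$, all queries in its success subtree are at least $u$. Replace the ancestor's query by $z$, and replace the old query $z$ by stopping. The result is a search tree with fewer queries. The affected users are the following.

- Users in $[z,u')$ earn $r(z)$ in place of $r(\ell)$ at the ancestor, and the same as before afterwards.
- Users in $[\ell,z)$ previously earned $r(\ell)$ at the ancestor and nothing afterwards.

The change in value is thus at least a positive multiple of

$$r(z)F[z,u')-r(\ell)F[\ell,u')\ \ge\ r(z)F[z,u)-r(\ell)F[\ell,u)\ \ge\ 0 .$$

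This contradicts minimality, so the tree is loyal.

A query of depth $k$ is reached by $k-1$ outcomes with at most $B$ crossings. There are at most $k^B$ such sequences. Finally, the payoff is a step function of $\theta$ with jumps only at queries. The two leaves adjacent to a query of depth $k$ share their first $k-1$ rewards, so the jump there is at most $\gamma^{k-1}\max r$ in absolute value. Summation by parts gives (2). ∎

### A.2 Proof of Theorem 2

**Lemma 1.** *The best search tree has loss at most $C/N$.*

*Proof.* Randomized policies are mixtures of deterministic ones. Take a deterministic policy and round each action up to a multiple of $1/N$. There are at most $k^B$ possible $k$-th actions, so the two runs first disagree at step $k$ with probability at most $k^BL_h/N$. Until then, the rounded policy earns at least as much. Rounding therefore costs at most $\sum_k\gamma^{k-1}k^BL_h/N\le C/N$.

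Policies with such actions face a finite discounted Markov decision process, which has an optimal stationary policy. An action outside $(\ell,u)$ is no better than $\ell$, so this policy can be taken to be a search tree. ∎

**Lemma 2.** *The three tests have the following guarantees, where the extra loss is measured relative to $\pi$.*

| Test | Reveals | Actions needed | Extra loss at most |
|---|---|---|---|
| plain | $\mathbf 1(\theta<a)$ | $k$ | $0$ |
| forced | $\mathbf 1(\theta<a)$ and $\mathbf 1(a\le\theta<a')$ | $H$ | $\gamma^{H-2}$ |
| gentle | $\mathbf 1(\theta<a)$ and $\mathbf 1(a\le\theta<a')$ | $H$ | $\gamma^{H-B-1}F[a,a')$ |

*Proof.* Within $k$ actions, the user either receives the query $a$ or is separated from $a$ by one of its ancestors. This proves the first row.

The second row holds because users with $\theta\ge a$ are never lost by $\pi$, and the first $H-2$ rewards are unchanged.

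For the third row, a user with $\theta<a$ is unaffected, and a user with $\theta\ge a'$ earns at least as much as under $\pi$. A user with $a\le\theta<a'$ fails every action above $a'$, yet $\pi$ never loses her. So at least one of any $B+1$ consecutive prescribed actions is at most $a'$. The replacement therefore occurs by action $H$, and it fails. Conversely, it can fail only for such a user. Her first $H-B-1$ rewards are unchanged. ∎

**Lemma 3.** *Let $L/2<i<L$. In the notation (5), if $h<j$, then $\kappa\le h$ and $T(2j-h)+\kappa\le T(i)$.*

*Proof.* Regard $j$ and $h$ as functions of a real $\kappa\ge0$, and let $\kappa_*=(2i-L)/3$. For $\kappa\ge\kappa_*$ we have $j\le\kappa_*<L/2$, so (4) gives $h=T(i)\ge\kappa_*\ge j$. Hence $h<j$ implies $\kappa<\kappa_*$.

The function $h$ is concave, with $h(0)\ge0$ and $h(\kappa_*)\ge\kappa_*$. Therefore $h(\kappa)\ge\kappa$ on $[0,\kappa_*]$.

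The function $2j-h$ is convex. At $\kappa=0$ it is at most $i$, because $h(0)\ge3i-2L$ by (4). At $\kappa_*$ it is at most $\kappa_*<L/2$. So it is at most $i$ throughout $[0,\kappa_*]$. Since $T$ is convex and non-decreasing, $T(2j-h)+\kappa$ is convex on this interval. Its value at $0$ is at most $T(i)$, and its value at $\kappa_*$ is $\kappa_*\le T(i)$. ∎

*Timing.* In case (b), $\tau_j+j\le\tau_i$. In case (c), $\tau_j+\lfloor h\rfloor\le\tau_i$, and Lemma 3 gives $\lfloor h\rfloor\ge k+B+1$ and $\tau_{j'}+\kappa\le\tau_i$. Thus every test is admissible and finishes on time.

These inequalities also give $j<i$, and $j\le j'<i$ in case (c). The sets $Z_i$ decrease with $i$, so the tests cover all points of $X_{i-1,k}$.

For each $(p,q)\in\mathcal P$, the choice of $L$ gives

$$pL-q\big(L-(\lg N-L)\big)=q\lg N-(2q-p)L\le W-2(2q-p)\le W-2 .$$

Since $W\ge2$, it follows that $T(I)\le W-2$ and $\tau_I\le W$.

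*Accuracy.* For the analysis, supply fictitious users if the real ones run out. A user's policy is fixed at her start and has non-negative loss, so this can only increase the regret.

Each estimate uses new users, whose indicators are independent given the past. Apply Bernstein's inequality with $F[x_J,x_{J'})\le L_h|J|$, and take a union bound over the polynomially many estimates. With probability at least $1-1/N$, every interval estimate and every anchor estimate has error at most $C\eta$. The complementary event adds at most $1$ to the regret of the real users.

On the good event, each value of $F$ is assembled from $O(\lambda)$ such estimates. The last pieces add an error of at most $2L_h\eta$. Therefore

$$|\hat F(y)-F(y)|\le C\lambda\gamma^{\,i-k}\qquad\text{for all }(y,k)\in Z_{i-1}.$$

This also holds in case (a), where $\eta\ge\gamma^{L/2}$.

Insert this bound in (2) for $k\le2\lg N$, and use the trivial bound $1$ for larger $k$. Every candidate's value is then estimated to within $e_i$. By induction, the optimal loyal tree is always a candidate. By Theorem 1 and Lemma 1, every level-$i$ witness, and the empirically best candidate, has loss at most $4e_i+C/N=\tilde O(\gamma^i)$.

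*Regret.* A call to Link uses $\tilde O(\eta^{-2})$ users, so level $L/2$ costs $\tilde O(R)$. For later levels, (5) gives $\eta^{-2}\gamma^j=R$. By Lemma 2, the costs are:

- in case (b), $\tilde O(\eta^{-2}\gamma^j)=\tilde O(R)$;
- for the gentle tests in case (c), $\tilde O(\eta^{-2}(\gamma^j+\gamma^hw))=\tilde O(R)$;
- for the anchors in case (c), $\tilde O(\eta^{-2}w^{-1}\gamma^{2j-h})=\tilde O(R)$.

Only $O(\lambda^2)$ pairs $(i,k)$ have $j>0$. The exploitation set costs $\tilde O(N\gamma^I)=\tilde O(R)$. Finally, $R\le\gamma^{-4}\Psi(N,W)$. ∎

### A.3 Proof of Theorem 3

Put $\mu=1-\gamma$, $\beta=1-\gamma+\gamma^2$ and $\bar y=1/10$. We double the reward, so that $r(y)=e^{\mu\min\{y,\bar y\}}$. Let $D=\lceil3\lg N\rceil$ and $d=\bar y/D$.

Fix an algorithm with waiting time at most $W$, and let $R$ be its worst-case regret. We may assume $R\le N$.

#### A.3.1 Normalizing the algorithm

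All distributions below have density in $[1/2,2]$ and are conditionally uniform on $[\bar y,1]$. We make three changes, none of which lowers the platform's expected reward.

1. An action above $\bar y$ is replaced by $\bar y$. Its feedback is simulated from a private uniform threshold on $[\bar y,1]$, drawn once per user.
2. An action outside $(\ell,u)$, whose outcome is already known, is replaced by $\ell$.
3. After abandonment, the platform is credited with playing $\ell$ forever.

Every interval is now either *high*, of the form $[\ell,1)$ with $\ell\le\bar y$, or *short*, with $u\le\bar y$. An action is *informative* if it differs from $\ell$. It is then preceded by at most $B$ crossings.

Condition on the platform's random seed and on all thresholds except $\theta_n$. This fixes the start of user $n$ and her first action, and she faces a deterministic single-user policy. Bounds for single-user policies therefore apply user by user.

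For a short interval, put $\Phi(\ell,u)=r(\ell)F[\ell,u)$. Define the gap of an action $y$ by

$$\Gamma=\Phi(\ell,u)-\mu r(y)F[y,u)-\gamma\Phi(y,u)-\gamma\Phi(\ell,y). \tag{6}$$

On short intervals,

$$\Gamma=\mu r(\ell)F[\ell,y)-(r(y)-r(\ell))F[y,u)\ge\mu(y-\ell)\Big(\frac12-\frac{e^{0.1}}5\Big)\ge\frac{\mu(y-\ell)}4 . \tag{7}$$

Telescoping (6) shows that stopping is optimal on every short interval.

Hence every policy is dominated by a *climb* with the same first action. A climb is given by $0=y_0\le y_1\le y_2\le\dots\le\bar y$. It plays $y_1,y_2,\dots$ until some $y_v$ fails, and then plays $y_{v-1}$ forever. A climb causes at most one crossing, so it loses no user when $B\ge1$. Thus the normalization leaves $V^*(F)$ unchanged, and every user contributes non-negative regret. A climb searches only intervals of length at least $9/10$, which justifies the remark on $\delta$-regret in Section 5.1.

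Write $S=1-F$ and $g(\ell,y)=\beta r(y)-\gamma r(\ell)$. For $\ell\le y$ we have $\mu^2\le g(\ell,y)\le2$. The value of a climb is

$$\sum_{v\ge1}\Big[\mu\gamma^{v-1}r(y_v)S(y_v)+\gamma^vr(y_{v-1})\big(S(y_{v-1})-S(y_v)\big)\Big]=\gamma+\sum_{v\ge1}\gamma^{v-1}S(y_v)\,g(y_{v-1},y_v). \tag{8}$$

#### A.3.2 The base distribution

For $x\ge0$, let

$$\psi(x)=\frac{e^{\nu x}-\gamma}{\beta-\gamma e^{-\mu x}} .$$

The numerator of $\psi'(x)$ equals $\mu^2(\nu-\gamma)$ at $x=0$. By the implicit function theorem, for small $d$ we can choose $\nu=\gamma+O(d)$ so that $\psi'(d)=0$. That numerator increases with $x$, because $\psi$ is a positive convex function divided by a positive concave one. Hence $\psi'\le0$ on $[0,d]$.

Define $F_0=1-S_0$ by

$$S_0(y)=\mu\,e^{-(\nu+\mu)y}\,\psi(\min\{y,d\}),\qquad0\le y\le\bar y,$$

extended linearly to $S_0(1)=0$. Then $S_0(0)=1$. As $d\to0$, the density tends uniformly to $e^{-y}$ on $[0,\bar y]$ and to $e^{-0.1}/0.9$ above $\bar y$. For large $N$ it lies in $[0.9,1.1]$.

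Let $U(\ell)=\mu e^{-\nu\ell}$. For $0\le\ell\le y\le\bar y$, define

$$\Delta(\ell,y)=U(\ell)-\gamma U(y)-S_0(y)g(\ell,y)=\mu e^{-(\nu+\mu)y}g(\ell,y)\big[\psi(y-\ell)-\psi(\min\{y,d\})\big].$$

The first expression shows that $\partial_\ell^2\Delta\ge c$. The second shows that $\Delta$ vanishes at $\ell=(y-d)_+$. At that point, $\partial_\ell\Delta=0$ if $y\ge d$, and $\partial_\ell\Delta\ge0$ if $y<d$. Therefore

$$\Delta(\ell,y)\ge c\big(\ell-(y-d)_+\big)^2. \tag{9}$$

If $S=S_0+\varphi$ with $\varphi(0)=0$, then (8) telescopes to

$$1+\sum_{v\ge1}\gamma^{v-1}\big[\varphi(y_v)g(y_{v-1},y_v)-\Delta(y_{v-1},y_v)\big]. \tag{10}$$

In particular $V^*(F_0)=1$, which is attained by playing $0$ forever.

Under $F_0$, put $\Phi(\ell,1)=U(\ell)+\gamma r(\ell)S_0(\ell)$ for high intervals. Then $\Phi(0,1)=1$, and (6) gives $\Gamma=\Delta(\ell,y)$ on high intervals. Let $m=F_0[\ell,u)$ be the mass of the current interval. Telescoping (6) for each user gives

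$$\mathbf E_0\sum_n\sum_{v\ge1}\gamma^{v-1}\,\frac{\Gamma_{n,v}}{m_{n,v}}\ \le\ R, \tag{11}$$

where the indices refer to the $v$-th action of user $n$. All terms are non-negative.

#### A.3.3 The alternatives

An alternative $F_i$ has survival function $S_0+\varphi_i$, where $\varphi_i(y)=\eta\,(1-|y-x_i|/w)_+$ is a tent. We use two kinds of families.

- A *shallow family* has $k=1$ and $K\ge2$ tents with disjoint open supports in $[d/3,2d/3]$.
- A *deep family* of depth $k\le D$ has $K=2$ tents, with $w=d/15$ and centres $(k-1)d+2d/5$ and $(k-1)d+3d/5$.

In every use below, $\eta\le\min\{d^5,0.4w\}$ and $\gamma^k\eta\ge N^{-2}$. The densities then lie in $[1/2,3/2]$.

**Lemma 4.** *There is $\varepsilon=c\gamma^k\eta$ with the following property. For each first action, there is at most one $i$ such that some policy starting with that action has loss less than $\varepsilon$ under $F_i$.*

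*Proof.* Take the climb $y_v=x_i+(v-k)d$ for $1\le v\le D$, constant afterwards. By (10),

$$V^*(F_i)\ge1+\gamma^{k-1}\eta\big(\mu^2r(kd)-Cd\big)-C\gamma^D,\qquad\gamma^D\le N^{-3}. \tag{12}$$

So every climb of value at most $1$ has loss at least $\varepsilon$. Consider a climb of value greater than $1$.

It visits the open support of $\varphi_i$, and its visits are consecutive. At each visit after the first, (9) gives $\Delta\ge cd^2\ge2\eta$. So only the first visit, at some step $v$, contributes positively to (10).

It follows that $\Delta<2\eta$ at every step up to $v$. By (9), $|y_{s-1}-(y_s-d)_+|\le\xi$ for all $s\le v$, where $\xi=C\sqrt\eta$. Iterating,

$$|y_{v-s}-(y_v-sd)_+|\le s\xi\qquad(s\le v).$$

Note that $D\xi=O(d^{3/2})=o(d)$. There are three cases.

- If $v<k$, then $y_0\ge d/3-D\xi>0$, which is impossible.
- If $v>k$, the value is at most $1+\gamma^k\eta(\mu^2r(kd)+Cd)$. By (12), the loss is at least $\varepsilon$.
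- If $v=k$, then $y_1+(k-1)d$ is within $(k-1)\xi$ of a point in the open support of $\varphi_i$.

For a given $y_1$, the last condition holds for at most one $i$. In a shallow family the tolerance is $0$, and in a deep family the supports are $d/15$ apart. ∎

#### A.3.4 Information and testing

For an informative action $y$ on $[\ell,u)$, let $\iota$ be the sum over $i$ of the Kullback–Leibler divergences of its outcome under $F_0$ from its outcome under $F_i$. For other actions, $\iota=0$.

**Lemma 5.** *For both families,*

$$\iota\le\frac{C\eta^2}{wm}\qquad\text{and}\qquad\iota\le\frac{C\eta^2}{w^2}. \tag{13}$$

*For a shallow family, also*

$$\iota\le\frac{C\eta^2}{d}+\frac{C\eta^2}{w^2d^2}\cdot\frac\Gamma m. \tag{14}$$

*Proof.* Let $A=F_0[\ell,y)$ and $A'=F_0[y,u)$. Let $a_i$ and $a_i'$ be their changes under $F_i$. Then $|a_i|\le A/2$. Each point lies under at most one tent, so $\sum_ia_i^2\le C\eta^2\min\{1,A^2/w^2\}$. The same bounds hold for $a_i'$ and $A'$.

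Bounding each divergence by the $\chi^2$ divergence gives

$$\iota\le\sum_i\frac{(Aa_i'-A'a_i)^2}{m^2(A+a_i)(A'+a_i')}\le C\eta^2\,\frac{AA'}{m^2}\Big(\frac1{\max\{A,w\}^2}+\frac1{\max\{A',w\}^2}\Big). \tag{15}$$

Using $\max\{A,w\}^2\ge Aw$, and likewise for $A'$, gives the first bound in (13). Using $\max\{\cdot,w\}\ge w$ gives $\iota\le C\eta^2A/(w^2m)$. This implies the second bound in (13) and, by (7), implies (14) on short intervals.

On a high interval, $A'$ and $m$ are at least $0.8$. There are three cases.

- If $y-\ell\ge d/6$, then (15) gives $\iota\le C\eta^2/d$.
- If $y\le d/3$, then $\iota=0$.
- Otherwise $\ell-(y-d)_+\ge d/6$. Then $\Gamma\ge cd^2$ by (9), and (14) follows from (13). ∎

Let $n_t$ be the number of users with waiting time at most $t$, and set $n_{-1}=0$. These users and their first actions are determined by the seed and the feedback of rounds $1,\dots,t$.

**Lemma 6.** *Let $\sigma$ be a bounded stopping time, and let $\mathcal I$ be the sum of $\iota$ over all actions in rounds $1,\dots,\sigma$. For every $M>0$,*

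$$\mathbf P_0(n_\sigma>M)\le\frac{4R}{M\varepsilon}+\sqrt{\frac{2\,\mathbf E_0\mathcal I}{K}} .$$

*Proof.* Given the history, the thresholds are independent, and each has the prior restricted to its interval. By the chain rule, $\mathbf E_0\mathcal I$ is the sum over $i$ of the divergences between the laws of the stopped history under $F_0$ and $F_i$.

Let $E_i$ be the event that $n_\sigma>M$ and at least half of these users have a first action forcing loss at least $\varepsilon$ under $F_i$. Then $\mathbf P_i(E_i)\le2R/(M\varepsilon)$. By Lemma 4, $n_\sigma>M$ implies all but at most one of the events $E_i$. Hence

$$\mathbf P_0(n_\sigma>M)\le\frac2K\sum_i\mathbf P_0(E_i).$$

The inequalities of Pinsker and Jensen finish the proof. ∎

As a first application, take the deep family of depth $1$ with $\eta=d/\sqrt N$. The history is a function of the thresholds and the seed, so $\mathbf E_0\mathcal I\le CN\eta^2/w\le Cd$. Lemma 6 with $\sigma=W$ and $M=N-1$ gives

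$$R\ge c\,d\sqrt N. \tag{16}$$

#### A.3.5 How quickly users can be started

Let $L=\lg R$, and let $T$ be the corresponding function from Section 4. For real $z\le L-1$, define

$$Q=d^{-(B+4)},\qquad M(z)=Q^2R\gamma^{-z},\qquad t(z)=\lceil T(z)\rceil-1,\qquad\rho(z)=\mathbf P_0\big(n_{t(z)}>M(z)\big).$$

By (17) below, $t(z)\le Cd^{-2}$.

**Lemma 7.** *For all $z\le L-1$, we have $\rho(z)<1$.*

*Proof.* We distinguish which term attains the maximum in (4). If $T(z)=0$, then $\rho(z)=0$.

*Case 1: $T(z)=(2z-L)/3>0$.* Use the deep family with

$$k=\lceil(2z-L)/3\rceil\le D,\qquad\eta=d^5(\gamma^k/R)^{1/2},\qquad\sigma=k-1 .$$

Then $\varepsilon\ge cd^5\gamma^z$.

By round $k-1$, each user has received at most $k-1$ actions. She contributes to $\mathcal I$ only if one of them exceeds $(k-1)d+d/3$. Her largest action is first played on a high interval. So some action on a high interval has $y-\ell\ge d+d/(3k)$, and by (9) it has $\Gamma\ge cd^4$.

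By (11), the expected number of such users is at most $CR\gamma^{-k}d^{-4}$. By (13), each contributes at most $Ck\eta^2/w^2\le C\eta^2d^{-3}$. Hence $\mathbf E_0\mathcal I\le Cd^3$, and Lemma 6 gives

$$\rho(z)\le CQ^{-2}d^{-5}+Cd^{3/2}\le Cd .$$

*Case 2: $T(z)=T(2z-L)+3z-2L>0$.* Since $T$ is non-decreasing, $z\ge2L/3$. Put $t=t(z)$ and $s=t(2z-L)$, so that $0\le t-s\le3z-2L+1$. Use the shallow family with

$$\eta=\frac{\gamma^z}{dQ^2},\qquad w=\frac{d}{12R\gamma^z},\qquad K=\lfloor2R\gamma^z\rfloor\ge\max\{2,R\gamma^z\}.$$

The tents fit in $[d/3,2d/3]$. Also $\eta/w\le12/(dQ)^2$, because $R\gamma^{2z}\le1$.

Let $\sigma$ be the first time $t'$ at which one of the following holds:

- $n_{t'}>M(z)$;
- $t'\le s$ and $n_{t'}>M(2z-L)$;
- $t'=t$.

Then $\rho(z)\le\rho(2z-L)+\mathbf P_0(n_\sigma>M(z))$.

Among the users who receive an action by round $\sigma$, call those with waiting time at most $s$ *early*, and the others *late*.

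There are at most $M(2z-L)=Q^2\gamma^{-2z}$ early users. Whether a user is early does not depend on her own threshold. Under a deterministic policy, a node of mass $m$ is reached with probability $m$. The expected sum of $1/m$ over the informative actions among her first $t$ is therefore the number of such nodes, which is at most $t^{B+1}$. We apply the first bound in (13) to these users.

There are at most $M(z)$ late users. Each has received at most $t-s$ actions. By (11), the expected sum of $\Gamma/m$ over those actions is at most $\gamma^{s-t}R$. We apply (14) to these users.

Together,

$$\frac{\mathbf E_0\mathcal I}K\le\frac CK\Big(\frac{Q^2\gamma^{-2z}t^{B+1}\eta^2}{w}+\frac{M(z)\,t\,\eta^2}d+\frac{\gamma^{s-t}R\,\eta^2}{w^2d^2}\Big)\le C\Big(\frac{t^{B+1}+t}{d^3Q^2}+\frac{\gamma^{s-t}R^2\gamma^{3z}}{d^6Q^4}\Big)\le Cd^3 .$$

The last step uses $t\le Cd^{-2}$ and $\gamma^{s-t}R^2\gamma^{3z}\le1/\gamma$. Moreover $R/(M(z)\varepsilon)\le Cd$. Lemma 6 gives

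$$\rho(z)\le\rho(2z-L)+Cd .$$

Each use of Case 2 doubles $L-z$, and $T$ vanishes once $L-z\ge L/2$. The recursion therefore ends within $\log_2L+1$ steps. Thus $\rho(z)=O(d\log(1/d))<1$. ∎

#### A.3.6 Completing the proof

Choose $z$ with $M(z)=N/2$, that is, $z=\lg(N/(2Q^2))-L$. By (16), $z\le L-1$.

If $W<T(z)$, then $n_{t(z)}=N$ surely, which contradicts Lemma 7. So for every $(p,q)\in\mathcal P$,

$$W\ge pL-q(L-z)=q\lg\frac N{2Q^2}-(2q-p)L .$$

Since $q/(2q-p)\le1$, this gives $R\ge\Psi(N,W)/(2Q^2)$.

Neither (16) nor the argument of Case 1 depends on the value of $B\ge1$. With $Q=d^{-5}$, that argument bounds $n_{\lceil(2z-L)/3\rceil-1}$ for every $z\in(L/2,L-1]$. For the choice of $z$ above, it gives $W\ge(2z-L)/3$, which also holds trivially if $z\le L/2$. Hence $R\ge\gamma^WN^{2/3}/(2Q^2)$, uniformly in $B$. ∎

### A.4 Proof of Corollary 4

The main assertion combines Theorems 2 and 3. Part 1 follows from $\gamma^WN^{2/3}\le\Psi\le N^{2/3}$.

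After $m$ applications of the map that defines $\mathcal P$, we have $m\le p\le m+1$ and $\frac23\,2^m\le q\le6\cdot2^m$. Optimizing over $m$ gives

$$T(L-x)=L\log_2(L/x)+O(L)\qquad(0<x\le L/2). \tag{17}$$

For $R>\sqrt N$, the inequality $\Psi(N,W)\le R$ is equivalent to $W\ge T(\lg N-L)$. Take $R=\sqrt N\log^aN$ for any fixed $a>0$. Then $L=(\frac12+o(1))\lg N$ and $x=2L-\lg N=\Theta(\log\log N)$. So (17) gives both directions of Part 2.

For $B=0$ we use a batched form of the two-price idea of Dai et al. (2026). By Theorem 1 and Lemma 1, some constant action in $\mathcal G$ has loss $O(1/N)$. Playing $a$ once and then $a'>a$ forever tests $[a,a')$ in two rounds. Its value is a convex combination of the values of the constant actions $a$ and $a'$.

Let $\eta_m=N^{-(1-2^{-m})/2}$. In stage $m\ge1$, run Link$(X,1,\eta_m)$ with these tests on the set $X$ of surviving actions. Estimate $F(\min X)$ by playing $\min X$ on $\lceil\lambda\eta_m^{-2}\rceil$ users. Then discard the actions whose estimated loss exceeds $C\lambda\eta_m$.

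As in Appendix A.2, stage $m$ costs $\tilde O(\eta_m^{-2}\eta_{m-1})=\tilde O(\sqrt N)$. After $\lceil\log_2\log_2N\rceil$ stages of two rounds each, every surviving action has loss $\tilde O(N^{-1/2})$. The remaining users receive one of them. ∎
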